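# Universal Synthesis of Language Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *r.e. class* of languages is described by a procedure that lists grammars for its members. A *synthesizer* is an algorithm that turns such a description into a learner for the class. It is promised that the class can be learned from positive data, but it is not told how.

It is shown that *one* synthesizer serves *all* r.e. classes identifiable in the limit, even those that need vacillation and anomalies. Its learners are behaviorally correct with finitely many anomalies. The promise cannot be weakened to behaviorally correct learnability. For classes learnable in one shot with $a$ anomalies, synthesis costs exactly $\lceil 3a/2\rceil$ anomalies. These results complete the solution of the synthesis problem for every pair of explanatory, vacillatory and behaviorally correct criteria.

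The method also gives exact thresholds. An oracle permits synthesis of error-free explanatory learners iff it is high. For r.e. $A$, the subset principle characterizes behaviorally correct learning with finitely many anomalies, on r.e. classes of $A$-recursive languages, iff $A$ is low.

## 1 Introduction

A **TxtEx**-*learner* reads positive data for a language and converges to a grammar for it (Gold (1967)). A **TxtFex**-*learner* may end by vacillating among finitely many correct grammars, and a **TxtBc**-*learner* among infinitely many (Case and Lynes (1982), Osherson and Weinstein (1982), Case (1999)). A superscript $a$ allows each final grammar $a$ errors, called *anomalies*. The superscript $*$ allows finitely many.

Suppose we have a list of grammars for a class, and we know that *some* machine learns the class. Can we compute a learner from the list? Osherson, Stob and Weinstein (1988) showed that a **TxtEx**-learner cannot be computed, even from a list of two grammars. Baliga, Case and Jain (1999), cited below as BCJ, proposed to let the synthesized learner meet a weaker criterion than the promised one. For lists of *decision procedures*, they synthesized a $\mathbf{TxtBc}^a$-learner for every class that has one.

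For infinite lists of *grammars*, their positive results cover only classes learnable with at most one mind change. A class learnable with no mind change and $a$ anomalies receives a $\mathbf{TxtBc}^{2a}$-learner (their Theorem 12). A class learnable with one mind change receives a $\mathbf{TxtBc}^*$-learner, provided no language is listed twice (their Theorem 15). They left open whether $2a$ is optimal, and what else is possible for one mind change.

We show that no bound on mind changes, and no condition on the list or its languages, is needed (Theorem 11 in Section 3.1):

> *One algorithm, given any index for any r.e. class that some machine identifies in the limit, produces a $\mathbf{TxtBc}^*$-learner for that class.*

The unknown machine may also vacillate and make finitely many errors. Every class in **TxtEx** is contained in an r.e. class in **TxtEx** (Fulk (1990)). Hence, up to finitely many anomalies per conjecture, one enumeration technique accounts for all of Gold-style language learning.

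The theorem is sharp. A lower bound of BCJ shows that the anomalies cannot be bounded. We show that the result fails if the class is only promised to be in **TxtBc** (Theorem 14), and we find the exact bound for the one-shot case (Section 3.2). The outcome is our Main Theorem (Theorem 5), summarized here.

| Promised criterion | Best criterion that can be synthesized |
|---|---|
| no mind change, $a$ anomalies ($a$ finite) | $\mathbf{TxtBc}^{\lceil 3a/2\rceil}$ |
| any other explanatory or vacillatory criterion | $\mathbf{TxtBc}^*$ |
| any behaviorally correct criterion | none |

We then ask what it takes to synthesize with no loss at all. An oracle permits synthesis of **TxtEx**-learners for all r.e. classes in **TxtEx** iff it is high (Theorem 19). The r.e. classes learnable with *every* high oracle are characterized by an effective form of Angluin's (1980) subset principle, with no uniformity requirement (Corollary 20).

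BCJ also asked for types of classes, other than indexed families, on which algorithmic behaviorally correct learners are as strong as arbitrary ones. For $\mathbf{TxtBc}^*$ we locate the boundary. If $A$ is r.e., the r.e. classes of $A$-recursive languages have this property iff $A$ is low (Theorem 22).

Our two synthesis theorems have classical counterparts for functions. Harrington showed that one machine learns all recursive functions behaviorally correctly with finitely many anomalies (see Case and Smith (1983)). Adleman and Blum (1991) showed that exactly the high oracles allow explanatory learning of all recursive functions. For positive data the literal analogs are false, since no learner handles all finite sets together with an infinite one. Our results recover both theorems, with "all functions" replaced by "every learnable class, given its description".

Other closely related work is as follows. De Jongh and Kanazawa (1996) characterized the r.e. classes in **TxtEx**. The idea of supplementing a tell-tale with enumerable evidence *against* a language goes back to their work. Stephan and Terwijn (1999) studied learners that receive, as an oracle, an arbitrary set of grammars for a class that is learnable in principle. In that model degree $\mathbf{0}''$ is necessary and sufficient. They also obtained high oracles in a different model, where a bound on the size of a grammar is supplied. Jain, Stephan and Ye (2009) synthesize learners for a *fixed* class from varying hypothesis spaces. Beros (2014) computed the arithmetical complexity of learnability for r.e. classes.

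## 2 Preliminaries

### 2.1 Notation

$N=\{0,1,2,\ldots\}$, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. For $a\in N$, $X=^aY$ means $\mathrm{card}(X\,\Delta\,Y)\le a$, and $X=^*Y$ means that $X\,\Delta\,Y$ is finite. In either case $X$ is an *$a$-variant* (respectively, *$*$-variant*) of $Y$. We put $X[m]=\{y\in X\mid y\le m\}$ and $\max(\emptyset)=0$. $D_u$ is the finite set with canonical index $u$.

A *language* is an r.e. set. $W_p$ is the language with grammar $p$ in a fixed acceptable system, and $W_{p,s}$ is the finite part of it enumerated in $s$ steps. The relativizations to an oracle $A$ are $\varphi^A_e$, $W^A_q$ and $W^A_{q,s}$. $A'$ is the jump of $A$, and $K=\emptyset'$. A set $A$ is *high* if $\emptyset''\le_T A'$, *low* if $A'\le_T K$, and *low$_2$* if $A''\le_T\emptyset''$.

We use the s-m-n theorem, the recursion theorem and the following facts (see Soare (1987)).

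* *Limit Lemma.* A total function is $B'$-recursive iff it is the pointwise limit of a $B$-recursive function.
* *Post's Theorem.* A set is both $\Sigma^B_{n+1}$ and $\Pi^B_{n+1}$ iff it is recursive in the $n$-th jump of $B$.
* The set $\{e\mid\varphi^A_e\text{ is total}\}$ is $\Pi^A_2$-complete, and $\{e\mid W_e\text{ is infinite}\}$ is $\Pi_2$-complete.

### 2.2 Learning Machines

The letters $\sigma,\tau,\rho$ denote finite sequences over $N\cup\{\#\}$, and $\sigma\subseteq\tau$ says that $\tau$ extends $\sigma$. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. We say that $\sigma$ is *in* $L$ if $\mathrm{content}(\sigma)\subseteq L$. A *text* $T$ for $L$ is an infinite sequence with content $L$. Its initial segment of length $n$ is $T[n]$.

A *learner* is a total map from finite sequences to $N\cup\{?\}$. It is a *machine* if it is recursive. The symbol ? is not a grammar, but it is convenient to put $W_?=\emptyset$.

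### 2.3 Language Identification Paradigms

**Definition 1** Let $a,b\in N\cup\{*\}$, and let $\mathbf M$ be a learner.

(1) $\mathbf M$ $\mathbf{TxtBc}^a$-*identifies* $L$ iff, on every text for $L$, almost all its outputs are grammars for $a$-variants of $L$.

(2) For $b\ne0$, $\mathbf M$ $\mathbf{TxtFex}^a_b$-*identifies* $L$ iff (1) holds and, on every text for $L$, $\mathbf M$ has finitely many different outputs, at most $b$ of which occur infinitely often.

(3) $\mathbf M$ $\mathbf{TxtEx}^a_b$-*identifies* $L$ iff (1) holds and, on every text $T$ for $L$, at most $b$ numbers $n$ satisfy $?\neq\mathbf M(T[n])\ne\mathbf M(T[n+1])$.

Here "at most $*$" means "finitely many". A learner identifies a class if it identifies every member. The name $\mathbf I$ of a criterion also denotes the collection of classes $\mathbf I$-identified by machines. $\mathbf I[A]$ denotes the collection of classes $\mathbf I$-identified by $A$-recursive learners. A superscript $0$, and the subscript $*$ of **TxtEx**, may be omitted. Every finite class of languages is in **TxtEx** (Osherson, Stob and Weinstein (1986)).

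We need two forms of the locking sequence lemma of Blum and Blum (1975).

**Lemma 2** *Suppose a learner $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $L$, and $\sigma_0$ is in $L$.*

*(1) There is a $\sigma\supseteq\sigma_0$ in $L$ such that $\mathbf M(\tau)$ is a grammar for an $a$-variant of $L$ for all $\tau\supseteq\sigma$ in $L$.*

*(2) If $\mathbf M$ $\mathbf{TxtFex}^a_*$-identifies $L$, then $\sigma$ can be chosen so that these grammars form a finite set.*

Proof. Suppose (2) fails. Given $\sigma_k$, let $G_k$ be the set of grammars for $a$-variants of $L$ that $\mathbf M$ outputs on initial segments of $\sigma_k$. Choose $\tau_k\supseteq\sigma_k$ in $L$ with $\mathbf M(\tau_k)\notin G_k$. Let $\sigma_{k+1}$ be $\tau_k$ followed by the $k$-th symbol of a fixed text for $L$. Then $\bigcup_k\sigma_k$ is a text for $L$. On it $\mathbf M$ has finitely many different outputs, so $G_k$ eventually contains all the correct ones. Thus $\mathbf M(\tau_k)$ is incorrect for almost all $k$, a contradiction.

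For (1), use the same construction with $G_k$ the set of all grammars for $a$-variants of $L$. ∎

A sequence $\sigma$ as in (1) is called *locking*.

**Definition 3** For $a\in\{0,*\}$, a class $\mathcal L$ satisfies the *subset principle* $\mathrm{SP}^a$ iff

$$(\forall L\in\mathcal L)(\exists\text{ finite }S\subseteq L)(\forall L'\in\mathcal L)[S\subseteq L'\subseteq L\Rightarrow L'=^aL].$$

$\mathrm{SP}^0$ is Condition 2 of Angluin (1980). By Lemma 2, $\mathrm{SP}^a$ is necessary for $\mathbf{TxtBc}^a$-identification. It is also sufficient if the learner need not be algorithmic (Osherson, Stob and Weinstein (1986); see Theorem 3.3 of Cipriani, Ritter and San Mauro (2026) for a general form).

## 3 Results

**Definition 4** The *r.e. class with index $x$* is $\mathcal C_x=\{W_p\mid p\in W_x\}$. A *$B$-synthesizer* is a uniformly $B$-recursive sequence $\mathbf U=(\mathbf U_x)_{x\in N}$ of learners. We write $\mathbf I\to_B\mathbf J$ iff some $B$-synthesizer satisfies

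$$(\forall x)[\mathcal C_x\in\mathbf I\Rightarrow\mathbf U_x\ \mathbf J\text{-identifies }\mathcal C_x].$$

For $B=\emptyset$ we say *synthesizer* and write $\mathbf I\to\mathbf J$.

By s-m-n, a synthesizer is the same as an algorithm that computes a machine from $x$. We state the Main Theorem now and complete its proof at the end of Section 3.2.

**Theorem 5** *Let $\mathbf I$ and $\mathbf J$ be criteria from Definition 1. Then $\mathbf I\to\mathbf J$ iff one of the following holds.*

*(1) $\mathbf I$ has the form $\mathbf{TxtEx}^a_b$ or $\mathbf{TxtFex}^a_b$, and $\mathbf J=\mathbf{TxtBc}^*$.*

*(2) $\mathbf I=\mathbf{TxtEx}^a_0$ and $\mathbf J=\mathbf{TxtBc}^b$, where $a,b\in N$ and $2b\ge3a$.*

Two of the required lower bounds are known.

**Theorem 6** (BCJ, Theorems 14 and 17) *$\mathbf{TxtEx}_0\not\to\mathbf{TxtFex}^*_*$. For all $b\in N$, $\mathbf{TxtEx}_1\not\to\mathbf{TxtBc}^b$.*

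### 3.1 Synthesizing From Arbitrary Lists of Grammars

The synthesizer will not try to find the promised machine. It uses only a trace that any such machine leaves on the class.

**Definition 7** A set $X$ *passes the test* $Q\subseteq N$ iff no $u\in Q$ has $D_u\subseteq X$. Otherwise $X$ *fails* $Q$.

A class $\mathcal L$ is *$a$-separated in $A$* iff, for each $L\in\mathcal L$, there are a finite $S\subseteq L$ and an $A$-r.e. test $Q$ passed by $L$ such that

$$(\forall L'\in\mathcal L)[S\subseteq L'\ \wedge\ L'\text{ passes }Q\ \Rightarrow\ L'=^aL].$$

We omit "in $A$" when $A=\emptyset$.

No procedure for finding $S$ or $Q$ is required. Note that a set fails a test iff one of its finite subsets does. Also, the relation "$W_p$ fails $W^A_q$" is $A$-r.e.

**Lemma 8** *(1) For $a\in N\cup\{*\}$, every class in $\mathbf{TxtFex}^a_*[A]$ is $a$-separated in $A$.*

*(2) For $a\in\{0,*\}$, every class of $A$-recursive languages satisfying $\mathrm{SP}^a$ is $a$-separated in $A$.*

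Proof. (1) Let $\mathbf M$ witness $\mathcal L\in\mathbf{TxtFex}^a_*[A]$, and let $L\in\mathcal L$. Take $\sigma$ as in Lemma 2(2), and let $G$ be the resulting finite set of grammars. Choose $m$ such that every $W_g$ with $g\in G$ agrees with $L$ above $m$.

Let $S=\mathrm{content}(\sigma)\cup L[m]$. Let $Q$ consist of the canonical indices of

* the sets $\mathrm{content}(\tau)$ with $\tau\supseteq\sigma$ and $\mathbf M(\tau)\notin G$, and
* the sets $\{y\}$ with $y\le m$ and $y\notin L$.

Then $Q$ is $A$-r.e., and $L$ passes $Q$.

Suppose $L'\in\mathcal L$ contains $S$ and passes $Q$. Then $L'[m]=L[m]$. On a text for $L'$ extending $\sigma$, all outputs from $\sigma$ onward lie in $G$. Hence $L'=^aW_g$ for some $g\in G$. By the choice of $m$, $L'\,\Delta\,L\subseteq L'\,\Delta\,W_g$. So $L'=^aL$.

(2) Use $Q=\{u\mid D_u\not\subseteq L\}$, which is passed exactly by the subsets of $L$. ∎

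The learner does not know which test belongs to the target. Our Main Lemma shows that it can eventually respect every test the target passes. The procedure eliminates grammars, as does the one in Lemma 28 of BCJ. It does so by running all tests in a fixed order, and it never compares two members of the class.

**Lemma 9** *For every $A$ there is a total $A'$-recursive function $h$ with the following property. Let $P_0\subseteq P_1\subseteq\cdots$ be finite sets of grammars, and let $T$ be a text for a language $L$ with a grammar in $\bigcup_nP_n$. Put $p_n=h(P_n,T[n])$. If $L$ passes an $A$-r.e. test $Q$, then, for almost all $n$,*

$$p_n\in P_n,\qquad\mathrm{content}(T[n])\subseteq W_{p_n},\qquad W_{p_n}\text{ passes }Q.$$

Proof. Define $h(P,\sigma)$ as follows.

> 1. Let $R=\{p\in P\mid\mathrm{content}(\sigma)\subseteq W_p\}$. If $R=\emptyset$, output $0$ and halt.
> 2. For $j=0,1,\ldots,|\sigma|$, perform round $j$: if $W_p$ passes $W^A_j$ for some $p\in R$, delete from $R$ every $p$ such that $W_p$ fails $W^A_j$.
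> 3. Output $\min(R)$.

The oracle $A'$ answers all the questions asked, and step 2 never empties $R$.

Let $Q=W^A_q$, and let $p^*\in\bigcup_nP_n$ be a grammar for $L$. Take $n\ge q$ so large that $p^*\in P_n$, and that $\mathrm{content}(T[n])$ fails each of $W^A_0,\ldots,W^A_q$ that $L$ fails.

After step 1 we have $p^*\in R$. We claim that $p^*$ survives each round $j\le q$. This is clear if $L$ passes $W^A_j$. If $L$ fails $W^A_j$, then so does $\mathrm{content}(T[n])$, and hence so does $W_p$ for every $p\in R$. In that case round $j$ deletes nothing.

Thus $p^*$ is present in round $q$, and that round removes all grammars whose languages fail $Q$. Later rounds may remove $p^*$, but they leave a nonempty subset of the survivors. ∎

The next lemma is the device behind Harrington's theorem.

**Lemma 10** *For every total $K$-recursive $h:N\to N$ there is a recursive $\hat h$ such that $W_{h(z)}\subseteq W_{\hat h(z)}=^*W_{h(z)}$ for all $z$.*

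Proof. Write $h(z)=\lim_sg(z,s)$ with $g$ recursive, and let $W_{\hat h(z)}=\bigcup_sW_{g(z,s),s}$. Each of the finitely many $s$ with $g(z,s)\ne h(z)$ contributes a finite set. The remaining $s$ together contribute $W_{h(z)}$. ∎

**Theorem 11** *$\mathbf{TxtFex}^*_*\to\mathbf{TxtBc}^*$. More generally, for each low $A$, one synthesizer $\mathbf{TxtBc}^*$-identifies every $\mathcal C_x$ that is $*$-separated in $A$.*

Proof. Since $A$ is low, the function $h$ of Lemma 9 is $K$-recursive. Let

$$\mathbf U_x(\sigma)=\hat h(W_{x,|\sigma|},\sigma).$$

Let $T$ be a text for $L\in\mathcal C_x$, and take $S$ and $Q$ for $L$ as in Definition 7. By Lemma 9, for almost all $n$, the language with grammar $h(W_{x,n},T[n])$ belongs to $\mathcal C_x$, contains $S$ and passes $Q$. It is therefore a $*$-variant of $L$. By Lemma 10, so is $W_{\mathbf U_x(T[n])}$.

The first assertion follows from Lemma 8(1) with $A=\emptyset$. ∎

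For $\mathcal C_x\in\mathbf{TxtEx}$, the final values of $h$ are exactly correct, so the final conjectures omit nothing from $L$. Also, Lemma 9 does not need the sets $P_n$ to be generated algorithmically. The same algorithm therefore learns *every* class in $\mathbf{TxtFex}^*_*$, r.e. or not, if grammars for the class are fed to it in any order alongside the text.

We next show that the promise cannot be weakened to **TxtBc**. Two standard devices are used here and again in Section 3.4.

**Lemma 12** *If $L_0,L_1,\ldots$ are uniformly r.e. and $C$ is $\Sigma_2$, then $\{N\}\cup\{L_c\mid c\in C\}$ is an r.e. class. An index can be computed from indices for the sequence and for $C$.*

Proof. Let $c\in C\Leftrightarrow(\exists s)(\forall t)R(c,s,t)$, with $R$ recursive. List a grammar for $N$. For each $c$ and $s$, also list a grammar that enumerates $L_c$, and that enumerates all of $N$ if it finds a $t$ with $\neg R(c,s,t)$. ∎

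**Lemma 13** *For r.e. $A$ there is a function $t:N^2\to N\cup\{\infty\}$ such that $t(e,c)$ is finite iff $\varphi^A_e(c)$ converges. Moreover, the relations $i<t(e,c)$ and $i\le t(e,c)$ are r.e. and $A$-recursive.*

Proof. Let $A_j$ be the part of $A$ enumerated in $j$ steps. Call $j$ *good* if $\varphi^{A_j}_e(c)$ halts within $j$ steps, and no query answered negatively in this computation belongs to $A$. A good $j$ exists iff $\varphi^A_e(c)$ converges. Failure to be good is r.e. and $A$-recursive, uniformly in $e$ and $c$. Let $t(e,c)$ be the least good $j$, or $\infty$ if there is none. ∎

From now on, $E=\{2,4,6,\ldots\}$ and $w(c,i)=2\langle c,i\rangle+1$ for $c,i\in N$. The number $0$ will serve to recognize the language $N$.

**Theorem 14** *Let $A$ be r.e. and not low$_2$. There are uniformly r.e. classes $\mathcal L_0,\mathcal L_1,\ldots$ of nonempty $A$-recursive languages such that*

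*(1) every $\mathcal L_e$ is in $\mathbf{TxtBc}$, and*

*(2) there is no uniformly recursive sequence of machines $\mathbf M_e$ such that each $\mathbf M_e$ $\mathbf{TxtBc}^*$-identifies $\mathcal L_e$.*

*In particular, taking $A=K$, we have $\mathbf{TxtBc}\not\to\mathbf{TxtBc}^*$.*

Proof. Take $t$ from Lemma 13, and define

$$H_e=E\cup\{w(c,i)\mid c\in N,\ i<t(e,c)\},\qquad H_{e,c}=H_e[c]\cup\{w(c,i)\mid i\le t(e,c)\},$$

$$\mathcal L_e=\{N,H_e\}\cup\{H_{e,c}\mid(\forall c'<c)[t(e,c')<\infty]\}.$$

The condition on $c$ is $\Sigma_2$, so these classes are uniformly r.e. by Lemma 12. Their members are nonempty and $A$-recursive. For (1) there are two cases.

*Case 1: $\varphi^A_e$ is not total.* Then $\mathcal L_e$ is finite, and hence is in **TxtBc**.

*Case 2: $\varphi^A_e$ is total.* Each $H_{e,c}$ is finite and contains $w(c,t(e,c))\notin H_e$. The following machine therefore **TxtBc**-identifies $\mathcal L_e$. If $0\in\mathrm{content}(\sigma)$, it conjectures $N$. Otherwise it outputs a grammar that enumerates $\mathrm{content}(\sigma)$, and that enumerates all of $H_e$ on discovering that $\sigma$ is in $H_e$.

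For (2), suppose that such machines $\mathbf M_e$ exist.

**Claim 15** *$\varphi^A_e$ is total iff there is a $\sigma$ in $H_e$ such that*

*(a) $t(e,c)<\infty$ for all $c\le\max(\mathrm{content}(\sigma))$, and*

*(b) $W_{\mathbf M_e(\tau)}\cap E$ is infinite for all $\tau\supseteq\sigma$ in $H_e$.*

Proof. If $\varphi^A_e$ is total, take a locking sequence for $\mathbf M_e$ on $H_e$.

Conversely, suppose that $\sigma$ is as stated, but $\varphi^A_e$ is not total. Let $c$ be least with $t(e,c)=\infty$. Then $H_{e,c}\in\mathcal L_e$, and (a) gives

$$\mathrm{content}(\sigma)\subseteq H_e[c]\subseteq H_{e,c}\subseteq H_e.$$

Consider a text for $H_{e,c}$ extending $\sigma$. By (b), almost all conjectures on it contain infinitely many members of $E$. But $H_{e,c}\cap E$ is finite, so $\mathbf M_e$ does not identify $H_{e,c}$. This is a contradiction. □ (Claim 15)

Being in $H_e$ is $\Sigma_1$, (a) is $\Sigma_2$, and (b) is $\Pi_2$. Hence $\{e\mid\varphi^A_e\text{ is total}\}$ is $\Sigma_3$. It is also $\Pi_3$, since $A\le_TK$. Therefore $A''\le_T\emptyset''$, contrary to hypothesis. ∎ (Theorem 14)

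### 3.2 Synthesizing From One-Shot Learnable Classes

BCJ obtain the bound $2a$ by conjecturing any member of the class that contains the data. We improve this by withholding a few elements, in the manner of Case and Lynes (1982).

**Theorem 16** *For $a\in N$, $\mathbf{TxtEx}^a_0\to\mathbf{TxtBc}^{\lceil3a/2\rceil}$.*

Proof. Let $r=\lfloor a/2\rfloor$. The grammar $\mathbf U_x(\sigma)$ searches for a $p\in W_x$ with $\mathrm{content}(\sigma)\subseteq W_p$. Let $H=W_p$ for the first $p$ found. The grammar then enumerates $\mathrm{content}(\sigma)$, together with each $y\in H$ that exceeds at least $r$ members of $H-\mathrm{content}(\sigma)$. Thus it generates $H$ with the $r$ least members of $H-\mathrm{content}(\sigma)$ withheld, or with all of them withheld if there are fewer than $r$.

Suppose $\mathbf M$ $\mathbf{TxtEx}^a_0$-identifies $\mathcal C_x$, and $L\in\mathcal C_x$. Choose $\sigma_0$ in $L$ with $\mathbf M(\sigma_0)\ne{?}$, and put $V=W_{\mathbf M(\sigma_0)}$. Every member of $\mathcal C_x$ containing $\mathrm{content}(\sigma_0)$ is an $a$-variant of $V$. Choose $m$ bounding $\mathrm{content}(\sigma_0)\cup(V\,\Delta\,L)$.

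It suffices to consider $\sigma$ in $L$ with $L[m]\subseteq\mathrm{content}(\sigma)$. For such $\sigma$, the set $H$ exists and $H=^aV$. Let $v\le a$ be the number of elements of $H\,\Delta\,V$ above $m$. These are exactly the elements of $H\,\Delta\,L$ above $m$. The other elements of $H\,\Delta\,L$ form the set

$$G=H[m]-L=H[m]-\mathrm{content}(\sigma).$$

Since $G\subseteq(V-L)\cup(H[m]-V)$, we have $\mathrm{card}(G)\le a+(a-v)$.

If $\mathrm{card}(G)\ge r$, exactly $r$ elements are withheld, and all lie in $G$. The conjecture then has $\mathrm{card}(G)-r+v\le2a-r$ errors. If $\mathrm{card}(G)<r$, all of $G$ is withheld, and the conjecture has at most $v+r\le a+r$ errors. Both bounds are at most $\lceil3a/2\rceil$. ∎

**Theorem 17** *If $a,b\in N$ and $2b<3a$, then $\mathbf{TxtEx}^a_0\not\to\mathbf{TxtBc}^b$.*

Proof. Let $\mathbf U$ be a synthesizer. By the recursion theorem, we may use $\mathbf M=\mathbf U_x$ while defining $\mathcal C_x$. Let $\tau_0,\tau_1,\ldots$ be a recursive list in which every finite sequence occurs infinitely often.

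We build a language $V$, the union of those $V_s$ that become defined. The class $\mathcal C_x$ consists of the languages $Y_s$ started below, and of all $V-R$ where $R$ is a set of at most $a$ even numbers. Let $V_0$ be the set of even numbers, and let $m_0=0$. The following stages are run in order.

> Stage $s$
>
> 1. If $\tau_s$ is not in $V_s$, put $V_{s+1}=V_s$ and $m_{s+1}=m_s$, and end the stage.
> 2. Let $T_s$ be $\tau_s$ followed by the odd numbers above $m_s$, in increasing order. Start a new language $Y_s$, and enumerate $\mathrm{content}(T_s)$ into it one element at a time.
> 3. In parallel with step 2, search for a finite $\rho_s$ with $\tau_s\subseteq\rho_s\subset T_s$, and for a set $J_s\subseteq W_{\mathbf M(\rho_s)}-\mathrm{content}(\rho_s)$ consisting of $a$ odd numbers above $m_s$.
> 4. If these are found, stop step 2. Choose $m_{s+1}>m_s$ bounding $J_s$, $\mathrm{content}(\rho_s)$ and the part of $Y_s$ enumerated so far. Put
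> $$V_{s+1}=V_s\cup(\{y\mid m_s<y\le m_{s+1}\}-J_s).$$
> From now on enumerate $Y_s$ so that $Y_s=V\cup J_s$.
>
> End stage $s$

Each $V_s$ consists of the even numbers and a known finite set of odd numbers, all at most $m_s$. So step 1 is effective. Step 4 is possible because everything already in $Y_s$ belongs to $V_{s+1}\cup J_s$. Whenever step 4 is reached, $\rho_s$ is in $V$ and $J_s\cap V=\emptyset$.

*Case 1: some stage $s$ runs forever.* Then $Y_s=\mathrm{content}(T_s)$. Every other member of $\mathcal C_x$ is an $a$-variant of $V$ with no odd number above $m_s$. A machine can wait for an odd number above $m_s$, or for an even number outside $\mathrm{content}(\tau_s)$, and then conjecture $Y_s$ or $V$ respectively. So $\mathcal C_x\in\mathbf{TxtEx}^a_0$. If $\mathbf M$ $\mathbf{TxtBc}^b$-identified $Y_s$, the search in step 3 would succeed. Hence $\mathbf M$ fails.

*Case 2: every stage ends.* All members of $\mathcal C_x$ are $a$-variants of $V$, so $\mathcal C_x\in\mathbf{TxtEx}^a_0$. Suppose $\mathbf M$ $\mathbf{TxtBc}^b$-identifies $\mathcal C_x$. Let $\sigma$ be locking for $V$. Let $R$ be a set of $a$ even numbers outside $\mathrm{content}(\sigma)$, and let $\tau\supseteq\sigma$ be locking for $V-R$.

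Choose $s$ such that $\tau_s=\tau$ and $\tau$ is in $V_s$. Then $\rho_s$ extends $\tau$ by odd members of $V$, so $\rho_s$ is in $V-R$. Hence $X=W_{\mathbf M(\rho_s)}$ is a $b$-variant of both $V$ and $V-R$. Each member of $J_s$ is an error for both languages, and each member of $R$ is an error for one of them. Therefore

$$3a\le\mathrm{card}(X\,\Delta\,V)+\mathrm{card}(X\,\Delta\,(V-R))\le2b,$$

a contradiction. ∎

Thus the bound $2a$ is optimal for $a=1$, and for no finite $a\ge2$.

**Proof of Theorem 5.** Conditions (1) and (2) suffice by Theorems 11 and 16.

Conversely, suppose $\mathbf I\to\mathbf J$. Every choice of $\mathbf I$ contains $\mathbf{TxtEx}_0$. Explanatory and vacillatory identification both imply $\mathbf{TxtFex}^*_*$-identification. So Theorem 6 shows that $\mathbf J=\mathbf{TxtBc}^b$ for some $b$. By Theorem 14, $\mathbf I$ is explanatory or vacillatory. If $b=*$, then (1) holds.

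Let $b$ be finite. Every criterion not of the form $\mathbf{TxtEx}^a_0$ contains $\mathbf{TxtEx}_1$, so Theorem 6 gives $\mathbf I=\mathbf{TxtEx}^a_0$ for some $a$. By Theorem 17, $3a'\le2b$ for every finite $a'\le a$. Hence $a$ is finite and (2) holds. ∎

### 3.3 Synthesizing Explanatory Learners With Oracles

**Lemma 18** *Suppose $a\in N$, $A\le_TB$ and $A''\le_TB'$. Then one $B$-synthesizer $\mathbf{TxtEx}^a$-identifies every $\mathcal C_x$ that is $a$-separated in $A$. Its final grammars belong to $W_x$.*

Proof. Call a triple $(p,u,q)$ *valid* for $x$ iff $p\in W_x$ and

$$(\forall p'\in W_x)[D_u\subseteq W_{p'}\ \wedge\ W_{p'}\text{ passes }W^A_q\ \Rightarrow\ W_{p'}=^aW_p].$$

Since $a$ is finite, the relation $W_{p'}=^aW_p$ is $\Pi_2$. So validity is $\Pi^A_2$, and hence $B'$-recursive. By the Limit Lemma there is a $B$-recursive sequence of guesses about validity that converges to the truth for each $x$ and each triple.

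A triple *fits* $\sigma$ iff $D_u\subseteq\mathrm{content}(\sigma)$ and $\mathrm{content}(\sigma)$ passes $W^A_{q,|\sigma|}$. This relation is $B$-recursive. The learner $\mathbf U_x$, on input $\sigma$, finds the least triple with code at most $|\sigma|$ that fits $\sigma$ and is valid according to guess number $|\sigma|$. It outputs the first component of this triple, or $0$ if there is none.

Let $T$ be a text for $L\in\mathcal C_x$. For a fixed triple and all large $n$, the triple fits $T[n]$ iff $D_u\subseteq L$ and $L$ passes $W^A_q$. By separation, some valid triple has these two properties. The learner's choice converges to the least such triple $(p,u,q)$. Applying its validity to a grammar $p'\in W_x$ for $L$ gives $W_p=^aL$. ∎

**Theorem 19** *For every oracle $B$ and every $a\in N$, the following are equivalent.*

*(1) $B$ is high.*

*(2) $\mathbf{TxtEx}\to_B\mathbf{TxtEx}$.*

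*(3) $\mathbf{TxtFex}^a_*\to_B\mathbf{TxtEx}^a$.*

*(4) $\mathbf{TxtEx}_0\to_B\mathbf{TxtFex}^*_*$.*

Proof. By Lemmas 8(1) and 18 with $A=\emptyset$, (1) implies (2) and (3). Each of (2) and (3) implies (4).

Let $\mathbf U$ witness (4). We use classes like those in Theorem 14 of BCJ. Put $I_e=\{y\mid y<\mathrm{card}(W_e)\}$ and $C_i=\{\langle i,y\rangle\mid y\in N\}$. Take a recursive $f$ with

$$\mathcal C_{f(e)}=\{I_e\cup C_i\mid i\in N,\ i\le\mathrm{card}(W_e)\}.$$

If $W_e$ is infinite, this class is $\{N\}$. If $\mathrm{card}(W_e)=m$, it has $m+1$ members, any two of which differ infinitely, and any datum $y\ge m$ determines the member. In both cases $\mathcal C_{f(e)}\in\mathbf{TxtEx}_0$.

We claim that $W_e$ is infinite iff there are a sequence $\sigma$ and a finite set $G$ of grammars with

$$\mathrm{card}(W_e)>\max(\mathrm{content}(\sigma))+\mathrm{card}(G)\quad\text{and}\quad(\forall\tau\supseteq\sigma)[\mathbf U_{f(e)}(\tau)\in G].$$

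If $W_e$ is infinite, apply Lemma 2(2) to $N$. Suppose instead that the display holds and $\mathrm{card}(W_e)=m$. All $m+1$ members of the class contain $\mathrm{content}(\sigma)$, so each has a $*$-variant with a grammar in $G$. Then $m+1\le\mathrm{card}(G)<m$, which is impossible.

Thus $\{e\mid W_e\text{ is infinite}\}$ is $\Sigma^B_2$. It is also $\Pi_2$, so it is $B'$-recursive. Hence $B$ is high. ∎

BCJ found that, for indexed families, $\mathbf{TxtBc}^a$ is a fixed point of synthesis and is characterized by a subset principle. The next corollary gives a fixed point, and a characterization, for r.e. classes. It follows from the lemma after it.

**Corollary 20** *There is a high set $B_0$ such that, for all $a\in N$ and all $x$, the following are equivalent.*

*(1) $\mathcal C_x$ is $a$-separated.*

*(2) $\mathcal C_x\in\mathbf{TxtEx}^a[B]$ for every high $B$.*

*(3) $\mathcal C_x\in\mathbf{TxtEx}^a[B_0]$.*

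*Moreover, $\mathbf{TxtEx}^a[B_0]\to_{B_0}\mathbf{TxtEx}^a$.*

**Lemma 21** *There is a high set $B_0$ such that every language that passes a $B_0$-r.e. test $Q$ also passes some r.e. test $Q'\supseteq Q$.*

Proof. We use a finite extension argument with the usual coding into columns. It builds binary strings $\alpha_0\subset\alpha_1\subset\cdots$, starting from the empty string. Their union is the characteristic function of $B_0$.

Let $\chi$ be the characteristic function of $\emptyset''$. Call $\beta\supseteq\alpha_k$ *$k$-admissible* iff $\beta(\langle i,y\rangle)=\chi(i)$ whenever $i<k$ and $|\alpha_k|\le\langle i,y\rangle<|\beta|$. For fixed $k$, the set of $k$-admissible strings is recursive. Let $W^\beta_q$ be the set that oracle program $q$ enumerates using only answers supplied by $\beta$.

Let $k=\langle p,q\rangle$. If $W_p$ fails $W^\beta_q$ for some $k$-admissible $\beta$, let $\alpha_{k+1}$ be a $k$-admissible proper extension of such a $\beta$. Otherwise let $\alpha_{k+1}$ be any $k$-admissible proper extension of $\alpha_k$.

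Every initial segment of $B_0$ extending $\alpha_k$ is $k$-admissible. Hence $\lim_yB_0(\langle i,y\rangle)=\chi(i)$ for all $i$, and $B_0$ is high.

Suppose $W_p$ passes $Q=W^{B_0}_q$. Then the first alternative did not occur at $k=\langle p,q\rangle$. So $W_p$ passes $Q'=\bigcup\{W^\beta_q\mid\beta\text{ is }k\text{-admissible}\}$, which is r.e. and contains $Q$. ∎

**Proof of Corollary 20.** Lemma 18 gives (1) ⇒ (2), and (2) ⇒ (3) is immediate. If (3) holds, then $\mathcal C_x$ is $a$-separated in $B_0$ by Lemma 8(1). Replace each test $Q$ by the test $Q'$ of Lemma 21. Every set passing $Q'$ passes $Q$, so (1) follows. The last assertion follows from (3) ⇒ (1) and Lemma 18. ∎

### 3.4 Synthesizing From the Subset Principle Alone

We now drop the promise that a *machine* learns the class. Recall that $\mathrm{SP}^*$ says exactly that some learner, algorithmic or not, $\mathbf{TxtBc}^*$-identifies it.

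The lower bounds use the following construction. Let $\mathcal L_0,\mathcal L_1,\ldots$ be uniformly r.e. classes of nonempty languages. Their *sum* is the r.e. class of all sets $\{\langle e,y\rangle\mid y\in L\}$ with $e\in N$ and $L\in\mathcal L_e$. Members coming from different summands are disjoint and nonempty. So the sum satisfies $\mathrm{SP}^a$ if every summand does.

Let $\mathbf M_{k,e}(\sigma)$ be a grammar that acts as follows. It replaces each number $y$ in $\sigma$ by $\langle e,y\rangle$, and runs program $k$ on the result. If a grammar $p$ is returned, it enumerates $\{y\mid\langle e,y\rangle\in W_p\}$. The machines $\mathbf M_{k,e}$ are total and uniformly recursive. If program $k$ $\mathbf{TxtBc}^*$-identifies the sum, then $\mathbf M_{k,e}$ $\mathbf{TxtBc}^*$-identifies $\mathcal L_e$ for every $e$.

**Theorem 22** *For r.e. $A$, the following are equivalent.*

*(1) $A$ is low.*

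*(2) One synthesizer $\mathbf{TxtBc}^*$-identifies all r.e. classes of $A$-recursive languages that satisfy $\mathrm{SP}^*$.*

*(3) Every r.e. class of $A$-recursive languages that satisfies $\mathrm{SP}^*$ is in $\mathbf{TxtBc}^*$.*

Proof. Lemma 8(2) and Theorem 11 give (1) ⇒ (2), and (2) ⇒ (3) is immediate.

Suppose $A$ is not low. Uniformly in a machine $\mathbf M$, we build an r.e. class $\mathcal L(\mathbf M)$ of nonempty $A$-recursive languages that satisfies $\mathrm{SP}^*$ and is not $\mathbf{TxtBc}^*$-identified by $\mathbf M$. The sum of the classes $\mathcal L(\mathbf M_{k,k})$ then refutes (3).

Write $t(e)$ for the value $t(e,e)$ of Lemma 13. The set $Z=\{e\mid t(e)=\infty\}$ is the complement of $A'$. Since $A'$ is $\Sigma_2$ but not $K$-recursive, $Z$ is not $\Sigma_2$. Put

$$H=E\cup\{w(e,i)\mid e\in N,\ i<t(e)\}.$$

This set is r.e. and $A$-recursive. Let $y_0,y_1,\ldots$ be a recursive enumeration of $H$.

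For each pair $(\sigma,e)$ we enumerate a language $H_{\sigma,e}$, together with a set $F$ of numbers to be kept out of it. Initially $F=\emptyset$ and $\rho_0=\sigma$.

> Stage $i$
>
> 1. Enumerate $\mathrm{content}(\rho_i)\cup\{w(e,i)\}$ into $H_{\sigma,e}$.
> 2. Wait until the r.e. condition $i<t(e)$ is confirmed.
> 3. During the wait, search for $z_0,\ldots,z_i\in E-\mathrm{content}(\rho_i)$, all greater than $i$, such that $z_j\in W_{\mathbf M(\rho_j)}$ for each $j\le i$. If they are found before the wait ends, add them to $F$ and call stage $i$ *active*.
> 4. If the wait ends, form $\rho_{i+1}$ by appending $w(e,i)$ to $\rho_i$, and then appending $y_i$ unless $y_i\in F$.
>
> End stage $i$

Stage $i$ begins iff $i\le t(e)$. No member of $F$ ever enters $H_{\sigma,e}$. Assume that $\sigma$ is in $H$. Then every defined $\rho_i$ is in $H$, and the following hold.

(a) If $e\notin Z$, then $H_{\sigma,e}$ is finite and contains $w(e,t(e))\notin H$.

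(b) If $e\in Z$, then $H_{\sigma,e}=H-F$, and $\bigcup_i\rho_i$ is a text for it. This language is $A$-recursive, because $H$ is $A$-recursive and $y_i\in H_{\sigma,e}$ iff $y_i\in\mathrm{content}(\rho_{i+1})$.

Call $(\sigma,e)$ *fatal* iff $\sigma$ is in $H$ and infinitely many of its stages are active. Activity of a stage is r.e., so being fatal is $\Pi_2$. Order the pairs by their codes, and let

$$\mathcal L(\mathbf M)=\{N,H\}\cup\{H_{\sigma,e}\mid\sigma\text{ is in }H\text{ and no pair before }(\sigma,e)\text{ is fatal}\}.$$

By Lemma 12 this is an r.e. class, uniformly in $\mathbf M$. Its members are nonempty and $A$-recursive.

*Case 1: some pair is fatal.* The class is finite, so it satisfies $\mathrm{SP}^*$. It contains $H_{\sigma,e}$ for the first fatal pair $(\sigma,e)$. For this pair, every active stage $i\ge j$ puts into $F$ a member of $W_{\mathbf M(\rho_j)}$ greater than $i$. Thus $W_{\mathbf M(\rho_j)}-H_{\sigma,e}$ is infinite for every $j$. So $\mathbf M$ fails on the text in (b).

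*Case 2: no pair is fatal.* By (a) and (b), every member of the class other than $N$ is either a finite set not contained in $H$, or a subset of $H$ that is a $*$-variant of $H$. Hence $\mathrm{SP}^*$ holds: take $S=\{0\}$ for $N$, take $S=L$ for finite $L$, and take $S=\emptyset$ otherwise.

Suppose $\mathbf M$ $\mathbf{TxtBc}^*$-identifies $H$, and let $\sigma$ be a locking sequence. We claim that

$$e\in Z\iff(\exists i\le t(e))[\text{no stage }j\ge i\text{ of }(\sigma,e)\text{ is active}].$$

If $e\in Z$, the right side holds because $(\sigma,e)$ is not fatal. If $e\notin Z$, the wait in stage $t(e)$ never ends. Each defined $\rho_j$ extends $\sigma$ and is in $H$, so $W_{\mathbf M(\rho_j)}$ contains almost all of $E$. Therefore stage $t(e)$ is active, and the right side fails.

The right side is $\Sigma_2$, whereas $Z$ is not. So $\mathbf M$ does not $\mathbf{TxtBc}^*$-identify $H$. ∎

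For Angluin's original condition, the threshold moves by one jump.

**Theorem 23** *For r.e. $A$, the following are equivalent.*

*(1) $A$ is low$_2$.*

*(2) One synthesizer $\mathbf{TxtBc}^*$-identifies all r.e. classes of $A$-recursive languages that satisfy $\mathrm{SP}^0$.*

*(3) Every r.e. class of $A$-recursive languages that satisfies $\mathrm{SP}^0$ is in $\mathbf{TxtBc}^*$.*

*(4) One synthesizer $\mathbf{TxtBc}^*$-identifies all r.e. classes of $A$-recursive languages that are in $\mathbf{TxtBc}$.*

Proof. Under (1), $A\le_TK$ and $A''\le_TK'$. By Lemmas 8(2) and 18, a $K$-synthesizer **TxtEx**-identifies the classes in (2). Applying Lemma 10 to its outputs gives (2).

Clearly (2) implies (3). It also implies (4), because every class in **TxtBc** satisfies $\mathrm{SP}^0$.

If (1) fails, the classes of Theorem 14 refute (4), and their sum refutes (3). ∎

In particular, some r.e. class satisfies Angluin's Condition 2 and is not even in $\mathbf{TxtBc}^*$. So Theorem 11 depends on the promised learner being algorithmic, although the synthesizer never finds that learner.

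## 4 Future Directions

By Theorem 19, every high oracle $B$ gives $\mathbf{TxtEx}\to_B\mathbf{TxtBc}$. Our proof that highness is necessary counts final grammars, and it does not apply to behaviorally correct learners. We leave open which oracles suffice there.

Lemma 9 refers to no criterion of success, so it may be useful for other promises. A natural next case is a class promised only to be learnable by a team, or by a probabilistic machine. We do not know how large a team of synthesized $\mathbf{TxtBc}^*$-learners is then needed, or whether a finite team always suffices.
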